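\documentclass[letterpaper, 10 pt, journal, twoside, romanappendices]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CVaR}{CVaR}

\title{\LARGE \bf Sinkhorn Ambiguity Sets for Nonlinear Systems with Fading Memory: Tractability and Sharp Memory Thresholds}
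\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn ambiguity sets around sampled disturbance trajectories are tractable in linear quadratic control because the dual problem reduces to Gaussian integrals. For nonlinear systems, plain Monte Carlo evaluation of the dual can take time exponential in the horizon. We determine how fast a closed loop must forget past disturbances for this barrier to disappear. We assume Lipschitz stage costs, a Gaussian reference that is independent across time, and an optimal dual multiplier bounded away from zero. Suppose that the influence of a disturbance on the cost $k$ steps later is at most of order $k^{-\beta}$, with $\beta>1$. If $\beta>2$, which includes contracting loops, a particle method computes the worst-case cost over $T$ steps from $N$ samples to constant accuracy with $\tilde O(NT^2)$ simulation steps. The bound needs no convexity and is independent of all dimensions, although its constant grows exponentially as the regularization vanishes. If $3/2<\beta<2$, the same bound holds under strong entropic regularization, whereas under weak regularization the black-box complexity is $\exp(\Theta(T^{2-\beta}))$. If $\beta\le 3/2$, it is $\exp(\Theta(T^{2-\beta}))$ for every regularization. For $\beta>2$ we also treat safety certificates, quadratic costs above a gain threshold, and globally optimal tuning of parametrized controllers under a convexity or a large-radius condition.
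\end{abstract}

\section{Introduction}

Controllers are often designed from a handful of recorded disturbance trajectories. Distributionally robust (DR) control guards against the resulting statistical error by considering the worst expected cost over a set of distributions near the data \cite{kuhn}. Placing a single ambiguity set on entire trajectories is attractive, as it allows for unknown temporal correlations. Its drawback is that the adversary's problem has a dimension proportional to the horizon and does not split into stages.

For linear systems and quadratic costs this difficulty is well understood. Affine policies are optimal for Gaussian centers under Wasserstein ambiguity, imposed stagewise \cite{taskesen} or on trajectories \cite{nylof}, and under stagewise Sinkhorn ambiguity \cite{cesconglobal}. For empirical centers, Cescon, Martin, and Ferrari-Trecate \cite{cesconcdc,source} use the Sinkhorn discrepancy and obtain convex programs over affine policies. Their derivation evaluates the dual of \cite{sinkhorn} in closed form, which requires a linear closed loop. They single out gradient-based methods and nonlinear systems as open directions \cite[Sec.~VI]{source}.

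Existing general methods do not settle these questions. The stochastic gradient method of \cite{sinkhorn} has a sample bound that is exponential in the range of the loss, and hence in the horizon. Langevin-based schemes \cite{wangsampling} rely on a functional inequality for the worst-case distribution, whose constant then has to be controlled. Robust dynamic programming \cite{hafsi} applies to stagewise ambiguity. Particle methods have been used for risk-sensitive objectives \cite{maddison}, and their relative variance grows only linearly in the horizon under uniform mixing \cite{cerou} or under drift and minorization conditions \cite{whiteley}. The constants in those conditions typically deteriorate with the dimension, and the conditions can fail when some states are not excited by noise.

\textit{Contributions:} We show that the tractability of Sinkhorn ambiguity sets is governed by the memory of the closed loop. We consider Lipschitz stage costs, a Gaussian reference that is independent across time, and instances whose optimal dual multiplier is at least a fixed $\lambda_0>0$. Suppose that the sensitivity of a stage cost to the disturbance $k$ steps earlier is at most $L(k+1)^{-\beta}$. Theorems~\ref{thm:main} and~\ref{thm:phase} give the number of black-box queries needed to compute the worst-case cost to constant accuracy, as a function of the horizon $T$ and the regularization parameter $\epsilon$:
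\begin{center}
\begin{tabular}{c|c|c}
memory & small $\epsilon$ & large $\epsilon$\\ \hline
$\beta>2$ & $\tilde O(T^2)$ & $\tilde O(T^2)$\\
$\beta=2$ & $T^{O(1)}$ & $\tilde O(T^2)$\\
$3/2<\beta<2$ & $e^{\Theta(T^{2-\beta})}$ & $\tilde O(T^2)$\\
$1<\beta\le 3/2$ & $e^{\Theta(T^{2-\beta})}$ & $e^{\Theta(T^{2-\beta})}$
\end{tabular}
\end{center}
The upper bounds are per data trajectory and do not depend on the data or on the state and disturbance dimensions. Plain Monte Carlo already takes order $T^2$ steps to estimate a \emph{nominal} cost whose variance is of order $T$. No dimension-free bound exists for Wasserstein balls, even when $T=1$.

We then turn to quadratic costs and conditional value-at-risk (CVaR) constraints, and to synthesis. For stable control-affine loops with nonconvex state costs and a sufficiently large radius, a gradient method approximates the best controller in a linearly parametrized class in polynomial time.

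Both critical exponents have counterparts in statistical mechanics. The exponent $2$ is the boundary for phase transitions in one-dimensional ferromagnets \cite{ruelle,dyson}, and our lower bound adapts Dyson's hierarchical argument. The exponent $3/2$ corresponds to the square-summability condition for uniqueness of chains with infinite memory \cite{johansson,berger}. Those works concern equilibrium states and do not give query bounds. The particle algorithm and its second-moment expansion are classical \cite{delmoral,cerou}; what is new here is a dimension-free bound on the terms of that expansion. The hidden convexity used for synthesis is due to Dvijotham, Fazel, and Todorov \cite{dvijotham}.

Section~\ref{sec:prelim} introduces the setting. Section~\ref{sec:properties} studies worst-case distributions, and Section~\ref{sec:control} turns their properties into algorithms. Section~\ref{sec:limits} shows that the memory conditions are sharp.

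\textit{Notation.} We write $[T]=\{1,\dots,T\}$, $w_{1:t}=(w_1,\dots,w_t)$, and $x_+=\max\{x,0\}$. Norms are Euclidean and $\|x\|_W^2=x^\top Wx$. For a function $f$ of $w_{1:T}$, $\Lip_s(f)$ is its Lipschitz constant in $w_s$, uniformly in the other arguments, and $\nabla_sf$ is the corresponding gradient. Its overall Lipschitz constant satisfies $\Lip(f)^2\le\sum_s\Lip_s(f)^2$. The standard Gaussian law is $\G$. The symbol $\tilde O$ hides polylogarithmic factors.

\section{Preliminaries}
\label{sec:prelim}

We first recall the ambiguity set and its dual, and then describe the closed loops under study. Disturbance trajectories are $w=w_{1:T}\in(\R^q)^T$. The data $\hat w^1,\dots,\hat w^N$ are arbitrary, and $\hat\Prob$ is their empirical distribution.

\begin{definition}[Sinkhorn ambiguity set, \cite{sinkhorn}]
Given $\epsilon>0$ and a reference distribution $\nu$, the set $\B_{\rho,\epsilon}(\hat\Prob)$ consists of all $\Q$ such that
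\[
\inf_{\Pi}\ \bigl\{\E_\Pi\|\hat w-w\|^2+\epsilon\,\KL(\Pi\,\|\,\hat\Prob\times\nu)\bigr\}\le\rho ,
\]
where $\Pi$ ranges over the couplings of $\hat w\sim\hat\Prob$ and $w\sim\Q$.
\end{definition}

\begin{assumption}
\label{ass:reference}
The reference is $\nu=\mathcal N(\bar w,\Sigma)$, where $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_T)\succ0$.
\end{assumption}

Assumption~\ref{ass:reference} is in force throughout. It does not restrict the temporal correlations of the data or of $\Q$. Let $W=I+\frac\epsilon2\Sigma^{-1}$, with diagonal blocks $W_t$. The distribution proportional to $e^{-\|\hat w^i-w\|^2/\epsilon}\dd\nu(w)$ is
\[
\K_i=\mathcal N\bigl(\mu_i,\tfrac\epsilon2W^{-1}\bigr),\quad \mu_i=W^{-1}\bigl(\hat w^i+\tfrac\epsilon2\Sigma^{-1}\bar w\bigr).
\]
We put $\sigma^2=\frac\epsilon2\|W^{-1}\|\le\epsilon/2$. We always take the radius above the feasibility threshold, that is,
\[
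\bar\rho\doteq\rho+\frac\epsilon N\sum_{i=1}^N\log\E_\nu e^{-\|\hat w^i-w\|^2/\epsilon}>0 .
\]
For a loss $J$, define the dual function
\begin{equation}
\label{eq:dual}
\Psi(\lambda)=\lambda\bar\rho+\frac{\lambda\epsilon}{N}\sum_{i=1}^N\log\E_{\K_i}e^{J/(\lambda\epsilon)} .
\end{equation}
If $\Psi$ is finite somewhere, strong duality \cite[Theorem 1]{sinkhorn} gives
\begin{equation}
\label{eq:value}
V\doteq\sup_{\Q\in\B_{\rho,\epsilon}(\hat\Prob)}\E_\Q J=\inf_{\lambda>0}\Psi(\lambda).
\end{equation}
The optimal multiplier is the marginal increase of $V$ with $\rho$. We fix $\lambda_0>0$, and our algorithms compute
\[
V_{\lambda_0}\doteq\inf_{\lambda\ge\lambda_0}\Psi(\lambda).
\]
This equals $V$ when the optimal multiplier is at least $\lambda_0$. Otherwise it is still a valid certificate, with a computable gap.

\begin{proposition}
\label{prop:gap}
If $\Psi(\lambda_0)<\infty$, then
\[
0\le V_{\lambda_0}-V\le\min\bigl\{\lambda_0\bar\rho,\ (\Psi(2\lambda_0)-\Psi(\lambda_0))_+\bigr\}.
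\]
\end{proposition}
\begin{proof}
The function $\Psi(\lambda)-\lambda\bar\rho$ is nonincreasing, and $\Psi$ is convex. For $\lambda<\lambda_0$, these two facts bound $\Psi(\lambda_0)-\Psi(\lambda)$ by the first and the second term, respectively.
\end{proof}

A plant in feedback with a causal controller produces a cost
\[
J(w)=\sum_{t=1}^T\ell_t(w_{1:t}).
\]
We impose a quantitative form of fading memory \cite{boydchua}.

\begin{assumption}[Fading memory]
\label{ass:memory}
There are known $a_k\ge0$ such that $\Lip_s(\ell_t)\le a_{t-s}$ for all $s\le t$.
\end{assumption}

The profile $(a_k)$ enters our bounds through the moments
\[
m_r=\sum_{k=0}^{T-1}(k+1)^ra_k,\qquad r\in\{0,\tfrac12,1\}.
\]

\begin{example}[Contracting loops]
Let $x_t=\mathcal F_t(x_{t-1},w_t)$, where $x_t$ collects the plant state, the input, and the state of an output-feedback controller. Suppose that $\mathcal F_t$ is $\varrho$-Lipschitz in $x$, with $\varrho<1$, and $1$-Lipschitz in $w$. If $\ell_t$ is an $L$-Lipschitz function of $x_t$, we can take $a_k=L\varrho^k$. Then $m_0\le L/(1-\varrho)$ and $m_1\le L/(1-\varrho)^2$ for every horizon.
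\end{example}

A \emph{query} evaluates one $\ell_t$ at a chosen $w_{1:t}$. With a state-space model, extending a stored trajectory by one step is one query. We use real arithmetic and exact Gaussian draws. Short memory does not by itself make plain Monte Carlo efficient. For $q=1$, $\Sigma=I$, and $\ell_t=w_t$, the integrand in \eqref{eq:dual} has relative variance $\exp(T\sigma^2/(\lambda\epsilon)^2)-1$.

\section{Properties of Worst-Case Distributions}
\label{sec:properties}

In this section we show that future costs have only a bounded effect on how the adversary distributes past disturbances. The proofs are in Appendix~\ref{app:properties}.

Let Assumption~\ref{ass:memory} hold, and fix $i$ and $\lambda$. Substitute $w=\mu_i+(\epsilon/2)^{1/2}W^{-1/2}\zeta$, so that $\K_i$ becomes $\G$, and write $f_t(\zeta_{1:t})=\ell_t(w_{1:t})/(\lambda\epsilon)$. With
\[
\chi=\frac{\sigma}{\lambda\epsilon},\qquad b_k=\chi\sum_{l=k}^{T-1}a_l ,
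\]
we have $\Lip_s(f_t)\le\chi a_{t-s}$ and
\begin{equation}
\label{eq:b}
b_0=\chi m_0,\quad \|b\|_1=\chi m_1,\quad \|b\|_2\le\chi m_{1/2}.
\end{equation}
The last bound is Minkowski's inequality. For $0\le t\le T$, let
\[
F_t=\sum_{l\le t}f_l,\quad Z_t=\E_\G e^{F_t},\quad \dd\pi_t=Z_t^{-1}e^{F_t}\dd\G .
\]
Thus $Z_T$ is the $i$th integral in \eqref{eq:dual}. At a positive optimal multiplier, $\pi_T$ is the $i$th component of the worst-case distribution \cite[Remark 4]{sinkhorn}.

The first property is that the adversary moves each disturbance by a bounded amount.

\begin{lemma}[Bounded displacement]
\label{lem:displacement}
For every $t$ there is a coupling of $\zeta\sim\G$ and $\zeta'\sim\pi_t$ such that $\|\zeta_s'-\zeta_s\|\le\chi m_0$ almost surely for all $s$.
\end{lemma}

The second is a variance bound under strong regularization. It involves only the moment of order one half.

\begin{lemma}[Horizon-free variance bound]
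\label{lem:poincare}
Suppose that $\chi m_{1/2}\le1/9$. Let $U=\sum_{t=1}^TU_t(\zeta_{1:t})$ satisfy
\begin{equation}
\label{eq:tail}
\sum_{l\ge t}\Lip_s(U_l)\le3b_{t-s}\quad\text{for all }s\le t .
\end{equation}
Under the distribution proportional to $e^U\dd\G$, every Lipschitz function $\varphi$ satisfies $\Var\varphi\le4\Lip(\varphi)^2$.
\end{lemma}

For $1\le s<t\le T+1$, define the \emph{look-ahead weight}
\[
h_{s,t}(\zeta_{1:s})=\frac{Z_{s-1}}{Z_{t-1}}\,\E_\G\bigl[e^{f_s+\dots+f_{t-1}}\mid\zeta_{1:s}\bigr].
\]
This is the density of the law of $\zeta_{1:s}$ under $\pi_{t-1}$ with respect to its law under $\pi_{s-1}$. The weights are in general unbounded. Nevertheless, their products behave in expectation as if each factor were bounded by a constant.

\begin{theorem}
\label{thm:weights}
Under Assumption~\ref{ass:memory}, for all $1\le s_1<\dots<s_k<s_{k+1}=T+1$,
\begin{equation}
\label{eq:weights}
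\E_{\pi_T}\prod_{j=1}^kh_{s_j,s_{j+1}}\le K_\lambda^k ,
\end{equation}
where one may take
\begin{enumerate}[label=(\roman*)]
\item $K_\lambda=\exp(\frac52\chi^2m_0m_1)$ in all cases;
\item $K_\lambda=\exp(6\chi^2m_{1/2}^2)$ if $\chi m_{1/2}\le1/9$.
\end{enumerate}
\end{theorem}

From now on, $K$ denotes either admissible value of $K_{\lambda_0}$. For $\lambda\ge\lambda_0$ we can then use $K_\lambda=K^{(\lambda_0/\lambda)^2}\le K$.

\section{Sinkhorn Robust Control of Nonlinear Systems}
\label{sec:control}

We first compute the worst-case cost of a given closed loop. We then treat quadratic costs and safety constraints, and finally optimize over controllers. Omitted proofs are in Appendix~\ref{app:control}.

\subsection{Tractable evaluation of the worst-case cost}

We use the bootstrap particle method \cite{delmoral} with $n$ particles. It builds random measures $\Gamma_t$ on prefixes $\zeta_{1:t}$, starting from the unit mass $\Gamma_0$ on the empty prefix. At step $t$, it draws $n$ prefixes independently from $\Gamma_{t-1}/\Gamma_{t-1}(1)$ and appends an independent standard Gaussian vector to each. With $X_t^1,\dots,X_t^n$ denoting the results, it sets
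\[
\Gamma_t(\varphi)=\Gamma_{t-1}(1)\,\frac1n\sum_{j=1}^ne^{f_t(X_t^j)}\varphi(X_t^j).
\]
One run takes $nT$ queries.

\begin{proposition}
\label{prop:particle}
Let Assumption~\ref{ass:memory} hold and $n\ge K_\lambda T$. For every measurable vector-valued $\varphi$ with $\|\varphi\|\le1$, the estimate $\Gamma_T(\varphi)$ of $Z_T\E_{\pi_T}\varphi$ is unbiased, and
\begin{align}
\E\,|\Gamma_T(1)/Z_T-1|^2&\le2(K_\lambda-1)T/n,\label{eq:var1}\\
\E\,\|\Gamma_T(\varphi)/Z_T-\E_{\pi_T}\varphi\|^2&\le2K_\lambda T/n.\label{eq:var2}
\end{align}
\end{proposition}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:memory} hold and $0<\delta\le\lambda_0\epsilon$. A randomized algorithm computes $V_{\lambda_0}$ within $\delta$ using
\begin{equation}
\label{eq:complexity}
\tilde O\bigl(KNT^2(\lambda_0\epsilon/\delta)^2\bigr)
\end{equation}
queries. The hidden factor is polylogarithmic in $N$, $T$, $m_0$, $1/\lambda_0$, $1/\delta$, and the inverse failure probability. The bound does not depend on the data, the radius, or any dimension.
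\end{theorem}
\begin{proof}
We first evaluate $\Psi(\lambda)$ within $\eta\le\lambda_0\epsilon$ at a given $\lambda\ge\lambda_0$. Convexity of $x\mapsto K^x$ gives $K_\lambda-1\le(\lambda_0/\lambda)^2K$. Take $n\ge32KT(\lambda_0\epsilon/\eta)^2$. By \eqref{eq:var1} and Chebyshev's inequality,
\[
|\Gamma_T(1)/Z_T-1|\le\frac{\eta}{2\lambda\epsilon}\le\frac12
\]
with probability at least $3/4$. On this event, $\lambda\epsilon\log\Gamma_T(1)$ is within $\eta$ of $\lambda\epsilon\log Z_T$. For each sample we take the median of logarithmically many runs, and we insert the results in \eqref{eq:dual}.

It remains to minimize over $\lambda$. Differentiation shows that $\bar\rho-\Psi'(\lambda)$ is the average over the samples of $\epsilon\,\KL(\pi_T\|\G)$. Since $\Lip(F_T)^2\le T\chi^2m_0^2$, the Gaussian log-Sobolev inequality and $\sigma^2\le\epsilon/2$ give
\begin{equation}
\label{eq:derivative}
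\bar\rho-\frac{Tm_0^2}{4\lambda^2}\le\Psi'(\lambda)\le\bar\rho .
\end{equation}
If $\bar\rho\ge Tm_0^2/(4\lambda_0^2)$, then $V_{\lambda_0}=\Psi(\lambda_0)$. Otherwise $\Psi$ is $Tm_0^2/(4\lambda_0^2)$-Lipschitz on $[\lambda_0,\infty)$. By \eqref{eq:derivative}, restricting to
\begin{equation}
\label{eq:range}
\lambda_0\le\lambda\le\lambda_{\max}\doteq\lambda_0+Tm_0^2/\delta
\end{equation}
raises the infimum by at most $\delta/4$.

Now repeatedly estimate $\Psi$ at the two trisection points of the current interval, and discard the outer third on the side of the larger estimate. By convexity, each round raises the minimum over the interval by at most $2\eta$. After logarithmically many rounds, $\Psi$ varies by at most $\delta/4$ on what remains. It suffices to take $\eta$ of the order of $\delta$ divided by the number of rounds.
\end{proof}

If $\sum_k(k+1)a_k<\infty$, then $K$ is bounded uniformly in $T$. If also $\bar\rho\le rT$ for a fixed $r$, the per-stage cost $V/T$ can be computed to any fixed accuracy with $\tilde O(NT^2)$ queries, \emph{without} a condition on the optimal multiplier. Indeed, the per-stage gap in Proposition~\ref{prop:gap} is at most $\lambda_0r$, so a small constant $\lambda_0$ suffices.

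\subsection{Quadratic costs and CVaR constraints}

Quadratic costs are not Lipschitz, but their tails under the worst-case distribution are light enough for truncation.

\begin{proposition}
\label{prop:quadratic}
Let $\ell_t=\|z_t(w_{1:t})\|^2$, where $\Lip_s(z_t)\le a_{t-s}$ for a fixed profile with $\sum_{k\ge0}(k+1)a_k<\infty$. Suppose that $\E_{\K_i}\|z_t\|\le\bar z$ for all $i$ and $t$, and that $\lambda_0>(\sum_{k\ge0}a_k)^2$. Then $V_{\lambda_0}$ can be computed within $\delta$, with probability at least $2/3$, using a number of queries polynomial in $N$, $T$, and $1/\delta$. The polynomial depends only on $(a_k)$, $\bar z$, $\lambda_0$, and $\epsilon$.
\end{proposition}

The sum $\sum_ka_k$ bounds the incremental gain from $w$ to $z$. The condition on $\lambda_0$ therefore plays the role of the matrix inequality that keeps the dual finite in \cite[Theorem 2]{source}.

For safety, let $J^1,\dots,J^{n_c}$ each satisfy Assumption~\ref{ass:memory}, and put $\ell=\max_jJ^j$. A state or input constraint at one time instant is the special case in which $J^j$ has a single nonzero stage. For $\gamma\in(0,1)$, recall that
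\[
\CVaR_\gamma^\Q(\ell)=\inf_{\tau\in\R}\ \tau+\gamma^{-1}\E_\Q(\ell-\tau)_+ .
\]
Let $\Psi_\tau$ be the function \eqref{eq:dual} for the loss $(\ell-\tau)_+$.

\begin{proposition}
\label{prop:cvar}
It holds that
\[
\sup_{\Q\in\B_{\rho,\epsilon}(\hat\Prob)}\CVaR_\gamma^\Q(\ell)=\inf_{\tau\in\R,\,\lambda>0}\ \tau+\gamma^{-1}\Psi_\tau(\lambda).
\]
For any $\tau$, $\lambda\ge\lambda_0$, and $\delta\le\lambda\epsilon$, the value $\Psi_\tau(\lambda)$ can be computed within $\delta$, with high probability, using $\tilde O(n_c^3KNT^2(\lambda\epsilon/\delta)^2)$ queries.
\end{proposition}

\begin{remark}
The maximum in $\Psi_\tau$ must stay inside the expectation. Moving it outside, as in the proof of \cite[Proposition 3]{source}, in general yields only a lower bound. We do not use that proposition.
\end{remark}

\subsection{Gradient-based synthesis}

Let the controller depend on a parameter $\theta$ in a compact convex set $\Theta$ of diameter $D$. We write $J_\theta$, $\Psi_\theta$, $V(\theta)$, and $V_{\lambda_0}(\theta)$ accordingly.

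\begin{theorem}
\label{thm:synthesis}
Suppose that Assumption~\ref{ass:memory} holds for all $\theta\in\Theta$ with a common profile. Let $J_\theta(w)$ be continuously differentiable in $\theta$, with $\|\nabla_\theta J_\theta\|\le\bar g$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $J_\theta(w)$ is convex in $\theta$ for every $w$;
\item the loop has a given initial state $x_0$ and the form
\begin{align*}
x_t&=A_t(x_{t-1})+Bu_t+w_t,\\
u_t&=\Phi_t(x_{0:t-1})\theta,\qquad \ell_t=c_t(x_t)+u_t^\top Ru_t,
\end{align*}
where $A_t$, $\Phi_t$, and $c_t$ may be nonlinear and nonconvex, and for all $t$,
\begin{equation}
\label{eq:largeradius}
R\succeq\bar\lambda B^\top W_tB,\quad \bar\lambda\doteq\max\Bigl\{\lambda_0,\tfrac{m_0}{2}\sqrt{T/\bar\rho}\Bigr\}.
\end{equation}
\end{enumerate}
Then a randomized gradient method returns $\hat\theta\in\Theta$ such that, with probability at least $2/3$,
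\[
V(\hat\theta)\le V_{\lambda_0}(\hat\theta)\le\min_{\theta\in\Theta}V_{\lambda_0}(\theta)+\delta .
\]
For fixed $\lambda_0$ and $\epsilon$, the number of queries, evaluations of $\nabla_\theta J_\theta$, and projections onto $\Theta$ is polynomial in $K$, $N$, $T$, $m_0$, $\bar\rho$, $\bar g$, $D$, and $1/\delta$.
\end{theorem}

By Proposition~\ref{prop:gap}, the controller $\hat\theta$ is within $\delta+\lambda_0\bar\rho$ of the global minimum of the true worst-case cost over $\Theta$. For $R\succ0$ and small $\lambda_0$, condition \eqref{eq:largeradius} asks that the per-stage radius $\bar\rho/T$ exceed an explicit constant. The features $\Phi_t$ may depend on any prescribed part of the state history, so partial and decentralized information are allowed.

\section{Sharp Limits of Tractability}
\label{sec:limits}

We now show that the two moments in Theorem~\ref{thm:weights} identify the correct thresholds. The proofs are in Appendix~\ref{app:limits}.

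Fix $\beta>1$ and positive $L$, $\lambda_0$, $\epsilon$, and $\sigma_0$. Let $\nu=\mathcal N(0,\sigma_0^2I)$ and $a_k=L(k+1)^{-\beta}$. Consider all instances of horizon $T$ with $N=1$ that satisfy Assumption~\ref{ass:memory} and $V=V_{\lambda_0}$. Let $\mathcal C(T)$ be the least number of queries with which a randomized algorithm computes $V$ within $\lambda_0\epsilon$, with probability at least $2/3$, on every such instance. The relevant dimensionless parameter is
\[
\kappa=\frac{\sigma L}{\lambda_0\epsilon}=\frac{\sigma_0L}{\lambda_0\sqrt{\epsilon(\epsilon+2\sigma_0^2)}} .
\]
It decreases from $\infty$ to $0$ as $\epsilon$ increases.

\begin{theorem}
\label{thm:phase}
As $T\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa$, $\mathcal C(T)=\tilde O(T^2)$ if $\beta>2$, and $\mathcal C(T)\le T^{O(1)}$ if $\beta=2$.
\item If $\beta>3/2$ and $\kappa\sum_{k\ge1}k^{1/2-\beta}\le1/9$, then $\mathcal C(T)=\tilde O(T^2)$.
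\item If $3/2<\beta<2$ and $\kappa$ exceeds a constant depending only on $\beta$, then $\mathcal C(T)=\exp(\Theta(T^{2-\beta}))$.
\item If $1<\beta\le3/2$, then $\mathcal C(T)=\exp(\Theta(T^{2-\beta}))$ for every $\kappa>0$.
\end{enumerate}
The lower bounds hold with scalar disturbances and $\bar\rho=\Theta(T)$, even if queries also return gradients.
\end{theorem}

Between the two exponents, entropic regularization thus decides whether the problem is tractable. It is also essential for independence of the dimension, as a standard hidden-direction argument \cite{nemirovski} shows.

\begin{proposition}
\label{prop:wasserstein}
Let $\epsilon=0$ and $T=N=\rho=1$. Computing the worst-case cost within $1/5$, with probability at least $2/3$, requires at least $e^{q/8}/3$ queries. This holds even for convex $1$-Lipschitz costs whose optimal multiplier is at least $1/4$.
\end{proposition}

\section{Conclusion}

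For Lipschitz costs and multipliers bounded away from zero, we characterized the polynomial rates of fading memory under which Sinkhorn worst-case costs can be computed with polynomially many queries. Decay as $k^{-2}$ is the threshold for tractability at every regularization level, and decay as $k^{-3/2}$ is the threshold for tractability at some level. On the tractable side, we obtained safety certificates and global synthesis guarantees for two classes of parametrized controllers.

Several questions remain. We have not located the critical regularization for $3/2<\beta<2$. The constant $K$ is exponential in $1/(\lambda_0^2\epsilon)$ and may be pessimistic on particular systems. Our synthesis result does not include CVaR constraints, nor nonconvex problems with small radii.

\appendices

\section{Auxiliary Results}

We use the following standard facts \cite{bgl}. The Gaussian Poincar\'e inequality states that $\Var_\G\varphi\le\E_\G\|\nabla\varphi\|^2$. If $\varphi$ is Lipschitz, then
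\begin{equation}
\label{eq:concentration}
\log\E_\G e^{\varphi}\le\E_\G\varphi+\tfrac12\Lip(\varphi)^2 ,
\end{equation}
and $\|\varphi-\E_\G\varphi\|_{L^p(\G)}\le2\sqrt p\,\Lip(\varphi)$ for $p\ge2$. The log-Sobolev inequality gives $\KL(\pi\|\G)\le\frac12\Lip(\varphi)^2$ when $\dd\pi\propto e^\varphi\dd\G$.

The next lemma is F\"ollmer's coupling, see \cite{lehec}. Related almost sure displacement bounds appear in \cite{kmp}.

\begin{lemma}
\label{lem:follmer}
Let $F$ be locally Lipschitz, with $\|\nabla F\|\le C(1+\|\zeta\|)$ and $F\le C+c\|\zeta\|^2$ for some $C$ and some $c<1/2$. Let $\dd\pi\propto e^F\dd\G$. There is a coupling of $\zeta\sim\G$ and $\zeta'\sim\pi$ such that, for all $s$ and all $p\in[1,\infty]$,
\[
\|\zeta'_s-\zeta_s\|_{L^p}\le\|\nabla_sF\|_{L^p(\pi)} .
\]
\end{lemma}
\begin{proof}
Let $(X_u)_{u\in[0,1]}$ be a Brownian motion with heat semigroup $P_u$, and reweight its law by $e^{F(X_1)}/\E_\G e^F$. Under the new law, $\zeta'=X_1$ has distribution $\pi$. By Girsanov's theorem, $X_u-\int_0^uv_r\dd r$ is a Brownian motion, where
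\[
v_u=\nabla\log P_{1-u}e^F(X_u)=\E[\nabla F(X_1)\mid X_u]
\]
and the expectation is under the new law. Take $\zeta=X_1-\int_0^1v_u\dd u$, and apply the inequalities of Minkowski and Jensen to the $s$th block.
\end{proof}

We also need a perturbation bound of the type given in \cite{cattiaux}.

\begin{lemma}
\label{lem:onesite}
Let $\dd\pi=e^U\dd\G$ be a probability distribution with $\Lip(U)<2$. For every locally Lipschitz $\psi\in L^2(\pi)$,
\[
\bigl(1-\tfrac12\Lip(U)\bigr)\sqrt{\Var_\pi\psi}\le\|\nabla\psi\|_{L^2(\pi)} .
\]
\end{lemma}
\begin{proof}
Choose $c$ such that $(\psi-c)e^{U/2}$ has mean zero under $\G$. The Gaussian Poincar\'e inequality for this function gives
\[
\|\psi-c\|_{L^2(\pi)}\le\|\nabla\psi\|_{L^2(\pi)}+\tfrac12\Lip(U)\|\psi-c\|_{L^2(\pi)} .
\]
Finally, $\Var_\pi\psi\le\|\psi-c\|^2_{L^2(\pi)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:properties}}
\label{app:properties}

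\subsection{Proof of Lemma~\ref{lem:displacement}}
Apply Lemma~\ref{lem:follmer} with $p=\infty$ to $F_t$, which satisfies $\Lip_s(F_t)\le\chi m_0$.

\subsection{Proof of Lemma~\ref{lem:poincare}}
We use a martingale decomposition in the spirit of \cite{luyau}. All expectations are under the distribution proportional to $e^U\dd\G$. Let $M_s=\E[\varphi\mid\zeta_{1:s}]$ and $y_s=\|M_s-M_{s-1}\|_{L^2}$, with $y_s=0$ for $s>T$. Then $\|y\|_2^2=\Var\varphi<\infty$. Put
\[
Y(s,t)=\Bigl(\sum_{s<j\le t}y_j^2\Bigr)^{1/2},
\]
which equals $\|M_t-M_s\|_{L^2}$ for $s\le t\le T$.

By \eqref{eq:tail}, $U$ is $3b_0$-Lipschitz in $\zeta_s$. Given $\zeta_{1:s-1}$, the variable $\zeta_s$ therefore has a $3b_0$-Lipschitz log-density with respect to $\G$. Applying Lemma~\ref{lem:onesite} conditionally yields
\begin{equation}
\label{eq:step1}
(1-\tfrac32b_0)\,y_s\le\|\nabla_sM_s\|_{L^2}.
\end{equation}
We next differentiate the conditional expectation. Since $\nabla_sU_t$ depends only on $\zeta_{1:t}$, almost everywhere
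\[
\nabla_sM_s=\E\Bigl[\nabla_s\varphi+\sum_{t>s}(M_t-M_s)\nabla_sU_t\Bigm|\zeta_{1:s}\Bigr].
\]
The sum has $L^2$ norm at most $\sum_{t>s}\Lip_s(U_t)Y(s,t)$. As $Y(s,\cdot)$ is nondecreasing and $Y(s,s)=0$, summation by parts and \eqref{eq:tail} bound this quantity by
\[
3\sum_{t=s+1}^Tb_{t-s}\bigl(Y(s,t)-Y(s,t-1)\bigr)=3\chi\sum_{k=0}^{T-1}a_kY(s,s+k).
\]
Each $y_j^2$ appears in $Y(s,s+k)^2$ for at most $k$ values of $s$, so $\sum_sY(s,s+k)^2\le k\|y\|_2^2$. Taking the $\ell_2$ norm over $s$ in \eqref{eq:step1}, we obtain
\[
(1-\tfrac32b_0)\|y\|_2\le\Lip(\varphi)+3\chi m_{1/2}\|y\|_2 .
\]
Since $b_0\le\chi m_{1/2}\le1/9$, it follows that $\|y\|_2\le2\Lip(\varphi)$.

\subsection{Proof of Theorem~\ref{thm:weights}}
Let $g_j=\log h_{s_j,s_{j+1}}$ and $G=\sum_jg_j$. The function $g_j$ depends only on $\zeta_{1:s_j}$, and for $s\le s_j$,
\[
\Lip_s(g_j)\le\chi\sum_{l=s_j}^{s_{j+1}-1}a_{l-s}.
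\]
These ranges of $l$ are disjoint. Hence
\begin{equation}
\label{eq:gtail}
\sum_{j:\,s_j\ge t}\Lip_s(g_j)\le b_{t-s}\quad\text{for }s\le t .
\end{equation}
In particular, $\Lip_s(G)\le b_{s_j-s}$ for $s_{j-1}<s\le s_j$, where $s_0=0$, and $\Lip_s(G)=0$ for $s>s_k$. Therefore
\begin{equation}
\label{eq:LipG}
\Lip(g_j)^2\le\|b\|_2^2,\qquad\Lip(G)^2\le k\|b\|_2^2 .
\end{equation}
We also recall that $\E_{\pi_{s_j-1}}e^{g_j}=1$.

To prove (i), put $\Delta=b_0\|b\|_1=\chi^2m_0m_1$. Under any of the couplings of Lemma~\ref{lem:displacement}, \eqref{eq:gtail} gives $|g_j(\zeta')-g_j(\zeta)|\le\Delta$. The coupling for $\pi_{s_j-1}$ and Jensen's inequality yield
\[
\E_\G g_j\le\E_{\pi_{s_j-1}}g_j+\Delta\le\Delta .
\]
The coupling for $\pi_T$, together with \eqref{eq:concentration} and \eqref{eq:LipG}, then gives
\[
\log\E_{\pi_T}e^G\le k\Delta+\log\E_\G e^G\le2k\Delta+\tfrac k2\|b\|_2^2 .
\]
Since $\|b\|_2^2\le b_0\|b\|_1=\Delta$, this proves (i).

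To prove (ii), note that by \eqref{eq:gtail}, Lemma~\ref{lem:poincare} applies to $U=F_t+ug_j$ and to $U=F_t+uG$ for all $t$ and all $u\in[0,2]$. The function $u\mapsto\log\E_{\pi_{s_j-1}}e^{ug_j}$ vanishes at $0$ and $1$. Its second derivative is a variance of $g_j$, and so is at most $4\|b\|_2^2$ on $[0,2]$. Its value at $2$ is therefore at most $4\|b\|_2^2$. As the times $s_j$ were arbitrary, we have shown that
\[
\E_{\pi_{s-1}}h_{s,t}^2\le e^{4\|b\|_2^2}\quad\text{for all }s<t .
\]
By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E_{\pi_T}g_j\le\log\E_{\pi_{s_j-1}}\bigl[h_{s_j,s_{j+1}}h_{s_j,T+1}\bigr]\le4\|b\|_2^2 .
\]
Finally, $u\mapsto\log\E_{\pi_T}e^{uG}$ has second derivative at most $4k\|b\|_2^2$ on $[0,1]$. Thus
\[
\log\E_{\pi_T}e^G\le\E_{\pi_T}G+2k\|b\|_2^2\le6k\|b\|_2^2 ,
\]
and \eqref{eq:b} completes the proof.

\section{Proofs for Section~\ref{sec:control}}
\label{app:control}

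\subsection{Proof of Proposition~\ref{prop:particle}}
We follow the expansion of \cite{cerou}. Let $Q_t\varphi=\E_\G[e^{f_t}\varphi\mid\zeta_{1:t-1}]$. Given the first $t-1$ steps of the algorithm, $\Gamma_t(\varphi)$ is an average of $n$ independent terms with mean $\Gamma_{t-1}(Q_t\varphi)$. This proves unbiasedness. For scalar $\varphi$ and $\psi$, the conditional mean of $\Gamma_t(\varphi)\Gamma_t(\psi)$ is
\begin{multline*}
\bigl(1-\tfrac1n\bigr)\Gamma_{t-1}(Q_t\varphi)\,\Gamma_{t-1}(Q_t\psi)\\
+\tfrac1n\,\Gamma_{t-1}\bigl(Q_t(e^{f_t}\varphi\psi)\bigr)\,\Gamma_{t-1}(1).
\end{multline*}
Iterate this identity backward from $t=T$ and $\varphi=\psi=1$. Let $\mathcal I=\{s_1<\dots<s_k\}$ be the set of times at which the second term is chosen, and put $s_{k+1}=T+1$. The corresponding contribution is $n^{-k}(1-1/n)^{T-k}$ times
\[
Z_{s_1-1}\,\E_\G\Bigl[e^{F_T}\prod_{j=1}^k\E_\G\bigl[e^{f_{s_j}+\dots+f_{s_{j+1}-1}}\mid\zeta_{1:s_j}\bigr]\Bigr].
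\]
The normalizing constants of the look-ahead weights telescope, so this expression equals $Z_T^2\,\E_{\pi_T}\prod_jh_{s_j,s_{j+1}}$. By Theorem~\ref{thm:weights}, it is at most $Z_T^2K_\lambda^k$. Summing over $\mathcal I\subseteq[T]$ gives
\[
\E\,\Gamma_T(1)^2\le Z_T^2\bigl(1+(K_\lambda-1)/n\bigr)^T .
\]
Since $e^x-1\le2x$ on $[0,1]$, we obtain \eqref{eq:var1}.

For vector-valued $\varphi$, expand $\E\|\Gamma_T(\varphi)\|^2$ in the same way, summing over the coordinates. The term $\mathcal I=\emptyset$ is at most $\|\E\Gamma_T(\varphi)\|^2$. Every other term is bounded by its counterpart for $\varphi=1$, because inner products of values of $\varphi$ are at most one. The mean squared error is thus at most $Z_T^2((1+K_\lambda/n)^T-1)$, which gives \eqref{eq:var2}.

\subsection{Proof of Proposition~\ref{prop:quadratic}}
We may assume $\delta\le\lambda_0\epsilon$. Let $\varrho=(\sum_ka_k)^2/\lambda_0<1$. Fix $i$ and $\lambda\ge\lambda_0$, and put $F=J/(\lambda\epsilon)$ in the variables $\zeta$. By Young's inequality for convolutions, $\zeta\mapsto z_{1:T}$ is $\sigma m_0$-Lipschitz. Since $2\sigma^2m_0^2/(\lambda\epsilon)\le\varrho<1$, Lemma~\ref{lem:follmer} applies, and $\dd\pi\propto e^F\dd\G$ has finite moments of all orders.

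For $p\ge2$, let $Y_p=\max_t\|z_t\|_{L^p(\pi)}$. Then $\|\nabla_sF\|_{L^p(\pi)}\le2\sigma m_0Y_p/(\lambda\epsilon)$. Under the coupling, $z_t$ therefore changes by at most $\varrho Y_p$ in $L^p$. Together with the Gaussian moment bound, this gives
\[
Y_p\le\bar z+2\sigma m_0\sqrt p+\varrho Y_p .
\]
Set $\Lambda=e(\bar z+2\sigma m_0\sqrt p)/(1-\varrho)$. By Markov's inequality, $\pi(\max_t\|z_t\|>\Lambda)\le Te^{-p}$.

Replace $\ell_t$ by $\min\{\|z_t\|,\Lambda\}^2$, and mark the resulting quantities with a tilde. The new costs satisfy Assumption~\ref{ass:memory} with profile $2\Lambda a_k$. Each integral in \eqref{eq:dual} is multiplied by a factor in $[1-Te^{-p},1]$. If $Te^{-p}\le1/2$, then
\[
0\le\Psi(\lambda)-\tilde\Psi(\lambda)\le2\lambda\epsilon Te^{-p}.
\]
Using \eqref{eq:range} for the truncated problem, we obtain
\[
0\le V_{\lambda_0}-\tilde V_{\lambda_0}\le\frac\delta4+2\epsilon Te^{-p}\Bigl(\lambda_0+\frac{4T\Lambda^2m_0^2}{\delta}\Bigr).
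\]
The right side is at most $\delta/2$ for some $p=O(\log(2+T/\delta))$. For this $p$, we have $\log\tilde K=O(\Lambda^2)=O(\log(2+T/\delta))$. Theorem~\ref{thm:main}, applied to the truncated costs, completes the proof.

\subsection{Proof of Proposition~\ref{prop:cvar}}
Second moments are bounded on $\B_{\rho,\epsilon}(\hat\Prob)$, and hence so is $\E_\Q|\ell|$. The minimizing $\tau$ in the definition of CVaR is a quantile of $\ell$, so it lies in a compact interval independent of $\Q$. The objective is convex and continuous in $\tau$ and affine in $\Q$, and the ambiguity set is convex. Fan's minimax theorem \cite{fan}, which needs compactness only in $\tau$, allows us to exchange the supremum and the infimum. The identity then follows from \eqref{eq:value}.

For the algorithm we use the union estimator of \cite{karp}. Fix $i$. Put $F^0=0$ and $F^j=(J^j-\tau)/(\lambda\epsilon)$, and let $\mathcal A_j$ be the event that $j$ is the first index maximizing $F^j$. The required integral is
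\[
\mathcal Z=\E_\G\max_{0\le j\le n_c}e^{F^j}=\sum_{j=0}^{n_c}\E_\G\bigl[e^{F^j}\mathbf 1_{\mathcal A_j}\bigr].
\]
Estimate each summand by an independent particle run. Since $\E_\G e^{F^j}\le\mathcal Z$, \eqref{eq:var2} bounds the relative variance of the sum by $2(n_c+1)KT/n$. Thus $n=O(n_cKT(\lambda\epsilon/\delta)^2)$ particles suffice. Evaluating all indicators takes $O(n_c^2nT)$ queries. Taking medians concludes the proof.

\subsection{Proof of Theorem~\ref{thm:synthesis}}
We first show that $\Psi_\theta(\lambda)$ is convex in $\theta$ for all relevant $\lambda$. In case (i) this holds for every $\lambda$ by H\"older's inequality.

In case (ii), \eqref{eq:derivative} shows that $\Psi_\theta$ is nondecreasing beyond $\bar\lambda$, so only $\lambda\le\bar\lambda$ matters. As in \cite{dvijotham}, we move the parameter into the Gaussian density. The change of variables $w\mapsto x_{1:T}$ is a sequence of translations and preserves Lebesgue measure. Up to a factor independent of $\theta$, the $i$th integral in \eqref{eq:dual} therefore equals $\int\exp(\sum_te_t/(\lambda\epsilon))\dd x$, where
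\begin{multline*}
e_t=c_t(x_t)+u_t^\top Ru_t\\
-\lambda\|x_t-A_t(x_{t-1})-Bu_t-\mu_{i,t}\|_{W_t}^2 .
\end{multline*}
For fixed $x$, the input $u_t$ is linear in $\theta$. By \eqref{eq:largeradius}, $e_t$ is then convex in $\theta$, and H\"older's inequality again gives the claim.

Now fix such a $\lambda\ge\lambda_0$. By dominated convergence, $\nabla_\theta\Psi_\theta(\lambda)$ is the average over the samples of $\E_{\pi_T}\nabla_\theta J_\theta$. For $\|\varphi\|\le1$,
\[
\Bigl\|\frac{\Gamma_T(\varphi)}{\Gamma_T(1)}-\frac{\Gamma_T(\varphi)}{Z_T}\Bigr\|\le\Bigl|1-\frac{\Gamma_T(1)}{Z_T}\Bigr| .
\]
By Proposition~\ref{prop:particle}, the average of the ratios $\Gamma_T(\nabla_\theta J_\theta)/\Gamma_T(1)$ is thus a gradient estimate with expected error at most $2\bar g\sqrt{2KT/n}$. Its norm is at most $\bar g$.

Run $k$ projected gradient steps with these estimates and step size $D/(\bar g\sqrt k)$. Telescoping the squared distances to a minimizer shows that the averaged iterate has expected suboptimality at most
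\[
D\bar g/\sqrt k+2D\bar g\sqrt{2KT/n}.
\]
By \eqref{eq:derivative} and \eqref{eq:range}, a polynomially large grid of multipliers, the same for all $\theta$, approximates $V_{\lambda_0}(\theta)$ within $\delta/2$. In case (ii) we take the grid in $[\lambda_0,\bar\lambda]$. Run the method at every grid point, with polynomially large $k$ and $n$. By Markov's inequality, the run at the best grid point is $\delta/4$-suboptimal with probability at least $5/6$. Finally, evaluate $\Psi$ at all candidate pairs within $\delta/8$, with total failure probability at most $1/6$, and return the best one.

\section{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\subsection{Long-range order in the adversary's distribution}

The lower bound has two ingredients. Known costs first make the adversary align the signs of long blocks of disturbances. A hidden cost then rewards one pattern of block signs. The next lemma supplies the first ingredient.

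Let $q=1$, and let $\mathrm{sat}$ be the projection onto $[-1,1]$. For an interval $I$ of times, put $S_I=\sum_{t\in I}\mathrm{sat}(\zeta_t)$. Given weights $u_l\ge0$, define the law $\mathbb D_j$ on $\R^{2^j}$ by
\[
\dd\mathbb D_j\propto\exp\Bigl(\sum_{l=1}^ju_l\sum_{|I|=2^l}|S_I|\Bigr)\dd\G ,
\]
where $I$ ranges over the dyadic subintervals of $[2^j]$. Each $\mathbb D_j$ is invariant under $\zeta\mapsto-\zeta$. Write $S=S_{[2^j]}$ and $e_j=2^{-j}\E_{\mathbb D_j}|S|$.

\begin{lemma}
\label{lem:order}
Let $1<\beta<2$ and $u>0$. Suppose that $\beta\le3/2$, or that $u$ exceeds a constant depending only on $\beta$. Then there are weights $0\le u_l\le u2^{l(1-\beta)}$ and $p\in(0,1]$ such that $e_j\ge p$ for all large $j$.
\end{lemma}
\begin{proof}
The law $\mathbb D_j$ is the product of two copies of $\mathbb D_{j-1}$, reweighted by $e^{u_j|S'+S''|}$, where $S'$ and $S''$ are the sums over the two halves. With $\E$ denoting expectation under the product,
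\begin{align*}
u_j\E_{\mathbb D_j}|S|&\ge\log\E\,e^{u_j|S'+S''|}\\
&\ge\log\bigl(\tfrac12\E\,e^{u_j(|S'|+|S''|)}\bigr)\\
&\ge2u_j\E|S'|-\log2 .
\end{align*}
The three steps use nonnegativity of the KL divergence, sign symmetry, and Jensen's inequality. If $u_l=u2^{l(1-\beta)}$ for all $l>j_0$, summation gives, for all $j\ge j_0$,
\begin{equation}
\label{eq:dyson}
e_j\ge e_{j_0}-\frac{\log2}{u}\sum_{l>j_0}2^{-l(2-\beta)} .
\end{equation}
For large $u$, the right side is positive with $j_0=0$.

Now let $\beta\le3/2$ and let $u$ be arbitrary. The subtracted term in \eqref{eq:dyson} is at most $(2/u)2^{-j_0/2}$. It thus suffices to choose $j_0$ and the weights up to $j_0$ so that
\begin{equation}
\label{eq:seed}
2^{-j_0/2}\,\E_{\mathbb D_{j_0}}|S|>2/u .
\end{equation}
Let $d_j^2=2^{-j}\E_{\mathbb D_j}S^2$, so that $d_0>0$. Suppose that the weights up to level $j$ have been chosen. For $j'>j$, set $u_l=0$ for $j<l<j'$ and $u_{j'}=u2^{-j'/2}$. This is admissible because $\beta\le3/2$.

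Before the last reweighting, $2^{-j'/2}S$ is a normalized sum of independent, identically distributed, bounded, centered variables. It is sub-Gaussian uniformly in $j'$ and converges in law to $\mathcal N(0,d_j^2)$. Hence, as $j'\to\infty$,
\[
d_{j'}^2\to d_j^2\,\omega(ud_j),\qquad\omega(x)=\frac{\E_\G[\zeta^2e^{x|\zeta|}]}{\E_\G[e^{x|\zeta|}]} .
\]
We have $\omega(0)=1$. Moreover, $\omega$ is strictly increasing, because its derivative is a covariance of $\zeta^2$ and $|\zeta|$. If $d_j\ge d_0$, a large $j'$ therefore multiplies $d_j^2$ by at least $(1+\omega(ud_0))/2>1$. After finitely many such steps, $d_j>4/u$.

Finally, use zero weights from level $j+1$ to a large level $j_0$. The left side of \eqref{eq:seed} tends to $d_j\sqrt{2/\pi}>2/u$ as $j_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\emph{Upper bounds.} The moment $m_0$ is bounded. The moment $m_1$ is bounded for $\beta>2$, is $O(\log T)$ for $\beta=2$, and is $O(T^{2-\beta})$ for $\beta<2$. At $\lambda_0$ we also have $\chi m_{1/2}\le\kappa\sum_{k\ge1}k^{1/2-\beta}$. All upper bounds now follow from Theorems~\ref{thm:weights} and~\ref{thm:main}.

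\emph{The instances.} For (iii) and (iv), take $q=1$ and $\hat w^1=0$, so that $w=\sigma\zeta$. Put $u=\kappa/24$, and take the weights $u_l$ and the constant $p$ from Lemma~\ref{lem:order}. Let $T$ be large, and let $H$ be the power of two in $(T/6,T/3]$. Let $k$ be the largest power of two such that
\begin{equation}
\label{eq:k}
k\log(4/p)\le upH^{2-\beta}/8 .
\end{equation}
Then $k=\Theta(T^{2-\beta})$. Split $[H]$ into dyadic blocks $I_1,\dots,I_k$ of length $2^j=H/k$, and note that $j\to\infty$ with $T$. For $v\in\{-1,1\}^k$, define
\begin{align*}
F^0&=\sum_{l=1}^ju_l\sum_{|I|=2^l}|S_I|+u\sum_{t=2H+1}^T\zeta_t,\\
F^v&=F^0+uH^{1-\beta}\Bigl(\sum_{i=1}^kv_iS_{I_i}-\frac{pH}4\Bigr)_+ ,
\end{align*}
where $I$ now ranges over the dyadic subintervals of $[H]$.

We distribute these functions over stage costs $f_t$ as follows. The term $u_l|S_I|$ is spread equally over the $2^l$ stages after $I$. The term $F^v-F^0$ is spread equally over the stages $H+1,\dots,2H$. The term $u\zeta_t$ is charged at stage $t$.

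Each stage receives at most one term from each level $l$. This term is $u2^{-l\beta}$-Lipschitz in each $\zeta_s$, and depends on $\zeta_s$ only if $t-s+1\le2^{l+1}$. Summing the geometric series over $l$ gives at most $8u(t-s+1)^{-\beta}$. The hidden term contributes at most $uH^{-\beta}\le4u(t-s+1)^{-\beta}$, and the stages after $2H$ carry only the linear term. Thus $\Lip_s(f_t)\le12u(t-s+1)^{-\beta}$.

With $\lambda_1=2\lambda_0$, the costs $\ell_t(w)=\lambda_1\epsilon f_t(w/\sigma)$ therefore satisfy Assumption~\ref{ass:memory} with the prescribed profile. Denote their dual functions by $\Psi^0$ and $\Psi^v$, and their worst-case costs by $V^0$ and $V^v$.

\emph{Separation of the values.} Under the distribution proportional to $e^{F^0}\dd\G$, the blocks $I_i$ are independent with law $\mathbb D_j$. Since $|S|\le2^j$ and $e_j\ge p$, we have $|S|\ge p2^j/2$ with probability at least $p/2$. By symmetry, the event that $v_iS_{I_i}\ge p2^j/2$ for all $i$ has probability at least $(p/4)^k$. On this event, $F^v-F^0\ge upH^{2-\beta}/4$. By \eqref{eq:k},
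\begin{equation}
\label{eq:separation}
\Psi^v(\lambda_1)-\Psi^0(\lambda_1)\ge\lambda_1\epsilon\,upH^{2-\beta}/8 .
\end{equation}
Flipping the signs of whole blocks shows that $\Psi^v$ does not depend on $v$. For all instances we choose the same radius, namely the one for which $(\Psi^v)'(\lambda_1)=0$. This means $\bar\rho=\epsilon\,\KL(\pi^v\|\G)$, where $\dd\pi^v\propto e^{F^v}\dd\G$. The linear terms and the log-Sobolev inequality give $\bar\rho=\Theta(T)$. Now $V^v=\Psi^v(\lambda_1)$ and $V^0\le\Psi^0(\lambda_1)$. By \eqref{eq:separation}, $V^v-V^0>2\lambda_0\epsilon$ for large $T$.

\emph{The multipliers.} The instances $v$ have optimal multiplier $\lambda_1>\lambda_0$. For the null instance, note that $\Psi^v$ is the sum of a convex function and of $(T-2H)\epsilon\lambda_1^2u^2/(2\lambda)$. As $\Psi^v$ is stationary at $\lambda_1$, we have $\Psi^v(\lambda_0)\ge\Psi^v(\lambda_1)+cT$ for a constant $c>0$. Moreover, $0\le F^v-F^0\le uH^{2-\beta}$, so $0\le\Psi^v-\Psi^0\le\lambda_1\epsilon uH^{2-\beta}=o(T)$ everywhere. It follows that $\Psi^0(\lambda_0)>\Psi^0(\lambda_1)$ for large $T$. By convexity, the null instance also satisfies $V=V_{\lambda_0}$.

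\emph{Indistinguishability.} Let $v$ be uniform. For any fixed $\zeta$, Hoeffding's inequality gives
\[
\Prob\Bigl(\sum_{i=1}^kv_iS_{I_i}\ge\frac{pH}4\Bigr)\le e^{-p^2k/32}.
\]
Outside this event, the stage costs of the two instances agree in a neighborhood of $\zeta$. Consider an algorithm that makes at most $\mathcal C$ queries. Its queries on the null instance do not depend on $v$. With the same random seed, it therefore produces the same transcript on both instances, except with probability $\mathcal Ce^{-p^2k/32}$. The sets of acceptable outputs for the two instances are disjoint. Success with probability $2/3$ on both thus forces
\[
\mathcal C\ge\tfrac13e^{p^2k/32}=\exp\bigl(\Omega(T^{2-\beta})\bigr).
\]

\subsection{Proof of Proposition~\ref{prop:wasserstein}}
Take $\hat w^1=0$, so that the ambiguity set is $\{\Q:\E_\Q\|w\|^2\le1\}$. Compare $\ell^0(w)=\|w\|/2$ with $\ell^v(w)=\max\{\|w\|/2,v^\top w\}$, where $v$ is a uniformly random unit vector. Their worst-case costs are $1/2$ and $1$, with optimal multipliers $1/4$ and $1/2$. At a fixed $w$, the two costs differ only if $v^\top w>\|w\|/2$. By the spherical cap bound, this has probability at most $e^{-q/8}$. The indistinguishability argument above completes the proof.

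\end{document}
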